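# Shaking the Game of Coins: Oblivious Reward Design and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Game of Coins, a manipulator who knows and watches miners of distinct powers can move them to any equilibrium. We ask what can be selected by changes that ignore the miners, as price noise does. In generic markets with two coins, an alternating bonus that starts large and fades slowly enough drives every better-response learning to the greedy (LPT) equilibrium. Gradual, symmetric random bonuses with exponential peaks select the same equilibrium in the long run as the noise vanishes. Both results extend to any number of equally rewarded coins if the shocks hit hashrate instead of rewards. With three or more coins of distinct rewards, no single reward schedule selects the greedy equilibrium in all markets. Still, for any $k$ coins, one subsidy computed from the rewards alone brings the lowest revenue per unit of power within a factor of 64 of the best possible. Without intervention, the worst-case factor is known to be $\Theta(\log k/\log\log k)$.

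## 1 Introduction

Coin prices do not sit still. In the Game of Coins of Spiegelman, Keidar and Tennenholtz [18], each miner picks a coin, and each coin splits its reward in proportion to mining power. The game typically has many equilibria. Its authors show that a manipulator can lead miners of distinct powers to any one of them by temporary reward changes. If rewards then stay constant, the miners stay there forever.

That attack is built from the power and the current location of every miner. Exchange rates also change rewards, but with no such information, and a defender who wishes to undo the attack may have none either. We therefore ask: *can changes that are oblivious to the miners select an equilibrium, and if so, which one?*

One might expect such changes only to scramble the market, since learning miners may move in any order. In two settings, however, they select exactly one outcome. It is the *greedy equilibrium*, obtained by placing the miners from largest to smallest, each on the coin that is best for it at the time. The reason is that small miners absorb gradual shocks. A large miner feels a shock only after the smaller ones have left its coin, so it is hardest to dislodge from the coin that would be best in their absence. As the shocks fade, the miners freeze one by one on their greedy coins.

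The outcome need not be the most balanced equilibrium. Take two coins with slightly different rewards and miners of powers $10,8,7,6,5$. The even split $\{10,8\},\{7,6,5\}$ is an equilibrium, but fading shocks replace it with $\{10,6\},\{8,7,5\}$.

We prove the following.

1. In generic markets, gradual shocks that start large and fade slowly select the greedy equilibrium, from every configuration and under every better-response learning. This holds for price shocks with two coins, and for hashrate shocks with any number of equally rewarded coins. In the same settings, small symmetric random shocks with exponential peaks select it in the long run, whatever a manipulator did earlier (Section 3).
2. For three or more coins with distinct rewards, we give finitely many generic markets such that no reward schedule leads all of them to their greedy equilibria (Section 4).
3. For arbitrary rewards, a single round of subsidy that depends only on the rewards leaves the lowest revenue per unit within a factor of 64 of optimal (Section 5).

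The supporting proofs for Section 4 appear in Appendices A and B.

### 1.1 Related work

The game has the same better responses as selfish load balancing on related machines [16]. The greedy equilibrium is Graham's LPT schedule [12], which is stable by [10] (see also [18, Appendix A]). The worst pure equilibrium has makespan $\Theta(\log k/\log\log k)$ times the optimum [6]. Coordination mechanisms obtain LPT by serving larger jobs first [5, 15]. They treat players differently according to size, whereas we keep proportional sharing.

Work on steering players to a target equilibrium either knows the game [13, 18] or observes the players' responses [4]. For jobs that arrive online on related machines, adaptive prices give a constant ratio, while static additive prices do not [9]. Our subsidy is static and multiplicative, and concerns equilibria. It borrows the preference for slow machines from [2], the grouping by total speed from [14], and the layer-by-layer argument from [6]. We know of no earlier constant bound obtained by rescaling speeds independently of the jobs.

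When individual players make logit errors on identical machines, the selected equilibria minimize the sum of squared loads [1, 17]. Our noise is common to all players, as in [3, 11], and the example above shows that it selects differently. The fading alternating signal comes from demagnetization, which was proposed as a heuristic for spin glasses in [19]. Comparing the shock needed to enter a state with the shock needed to leave it follows Ellison [7]. To our knowledge, the link between such shocks and LPT is new.

## 2 Model

A *market* has coins $1,\dots,k$, where $k\ge2$, with rewards $F_c>0$, and miners $p_1,\dots,p_n$ with powers $m_1\ge\dots\ge m_n>0$. In Section 3 we also allow *loyal power* $N_c\ge0$ that never leaves coin $c$. Elsewhere $N=0$, as in [18]. A configuration $s$ assigns each miner $p$ a coin $s.p$. The *load* $M_c$ is the total power on $c$, including $N_c$.

An *environment* consists of current rewards $G_c>0$ and outside power $h_c\ge0$. The revenue per unit (RPU) on $c$ is $G_c/(M_c+h_c)$, and we call its reciprocal the *cost* of $c$. A *better response step* is a move of one miner that strictly lowers its cost. A miner with no such step is *stable*, and a configuration in which all miners are stable is an *equilibrium*.

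After a step, both coins involved cost less than the source did before. So the highest cost never rises, and the vector of costs, sorted in decreasing order, falls lexicographically. Hence every maximal sequence of steps, called a *learning*, ends in an equilibrium [8, 18].

A *schedule* is a finite sequence of environments, fixed in advance. A *run* of it starts from any configuration and, in round $t$, performs any learning in the $t$-th environment. In a *reward schedule*, $h=0$ throughout. Scaling all rewards by a constant changes no better response, so the requirement $G\ge F$ of [18] is no restriction.

A *greedy configuration* $g$ is built in order of index. Let $B_c^j$ be $N_c$ plus the power of those among $p_1,\dots,p_{j-1}$ already placed on $c$. Then $g.p_j$ is a coin attaining
$$r_j=\max_c \frac{F_c}{B^j_c+m_j}.$$
A market is *generic* if its powers are distinct and each of these maxima is attained by a single coin. We write $S_j=m_{j+1}+\dots+m_n$.

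When $N=0$, the *makespan* of a configuration is $\max_c M_c/F_c$, the reciprocal of the lowest RPU under the original rewards. Its minimum over all configurations is $\mathrm{OPT}$.

## 3 Shocks select the greedy equilibrium

A *shock* is a vector $x\in\mathbb R^k_{\ge0}$ with at most one nonzero entry. Its *size* is $\|x\|_1$, and it *favors* coin $b$ if $x_c=0$ for all $c\ne b$. A sequence of shocks is *$\varepsilon$-gradual* if consecutive shocks are within $\ell_1$-distance $\varepsilon$. We consider two settings, and in each we assign a *critical size* $d_j$ to miner $p_j$.

**Price shocks.** There are two coins with arbitrary rewards. The shock sets $G=F+x$ and $h=0$. Let $d_j=S_j\cdot\min_{i\le j}r_i$.

**Hashrate shocks.** There are $k$ coins with equal rewards. The shock sets $G=F$ and $h_c=\|x\|_1-x_c$, so it burdens every coin except the favored one. An outage of loyal power on the favored coin would induce the same moves. Let $d_j=S_j$.

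In both settings $d_1>\dots>d_n=0$.

**Theorem 1.** *For every generic market in either setting, there are $\gamma\ge\varepsilon>0$ with the following property. Let $x^1,\dots,x^T$ be an $\varepsilon$-gradual sequence of shocks with $x^T=0$. Suppose that for each $j<n$ there is a round $t_j$ such that*

- *$x^{t_j}$ favors $g.p_j$ and has size at least $d_j-\gamma$, and*
- *all of $x^{t_j},\dots,x^T$ have size at most $d_j+\gamma$.*

*Then every run ends in $g$.*

### 3.1 Capturing a miner and holding it

When $j$ is fixed, we write $a=g.p_j$, $m=m_j$, $S=S_j$, $r=r_j$ and $B_c=B^j_c$.

For price shocks, let $b$ be the other coin and let $r'=F_b/(B_b+m)<r$ be the worse of the two offers to $p_j$. For $i<j$, the coin that holds $p_i$ offers $p_j$ less than $r_i$, so $r'<r_i$. Therefore
$$r'S\le d_j\le rS. \tag{1}$$

For hashrate shocks, define the *level* of coin $c$ as $\ell_c=M_c-x_c$, and let $\mu=\min_c\ell_c$. A miner of power $w$ gains by moving from $c$ to $c'$ exactly when $\ell_{c'}+w<\ell_c$. So it is stable exactly when $\ell_c\le\mu+w$.

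By genericity, we can choose $\gamma>0$ such that $2\gamma<d_{j-1}-d_j$ for all $j\ge2$ and the following holds for all $j$.

- For price shocks, $\gamma<(r-r')m$.
- For hashrate shocks, $B_c\ge B_a+2\gamma$ for all $c\ne a$, and $\gamma\le m_j-m_{j+1}$ if $j<n$.

For hashrate shocks, set $\varepsilon=\gamma$. For price shocks, both $G_1/G_2$ and $G_2/G_1$ are Lipschitz functions of the shock. We choose $\varepsilon\le\gamma$ so that changing the shock by at most $\varepsilon$ changes $M_aG_b/G_a$ by at most $m_j-m_{j+1}$, for every configuration and every $j<n$.

**Lemma 1 (Capture).** *Let $x$ favor $g.p_j$ and have size at least $d_j-\gamma$. Any equilibrium under $x$ that agrees with $g$ on $p_1,\dots,p_{j-1}$ also agrees with $g$ on $p_j$.*

*Proof.* Suppose that $p_j$ is not on $a$. Then $M_a\le B_a+S$.

Under a price shock, the RPU of $p_j$ is at most $r'$. By (1),
$$G_a\ge r(B_a+m)+r'S-\gamma>r'(B_a+S+m),$$
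so $p_j$ gains by moving to $a$.

Under a hashrate shock, the coin $c$ of $p_j$ has $\ell_c\ge B_c+m\ge B_a+2\gamma+m$. Meanwhile $\ell_a\le B_a+S-x_a\le B_a+\gamma$. Again $p_j$ gains by moving to $a$. ∎

The second lemma must handle cascades. A tiny change can set off a long sequence of moves, in an order that we do not control.

**Lemma 2 (Hold).** *Let $j<n$, and let $x,x'$ be shocks of size at most $d_j+\gamma$ with $\|x-x'\|_1\le\varepsilon$. Let $s$ be an equilibrium under $x$ that agrees with $g$ on $p_1,\dots,p_j$. In any learning from $s$ under $x'$ in which $p_1,\dots,p_{j-1}$ do not move, $p_j$ does not move either.*

*Proof.* Call $p_{j+1},\dots,p_n$ *small*. In each setting we give a condition that makes $p_j$ stable, is preserved by steps of small miners, and holds at $s$ under $x'$.

*Price shocks.* Let $\Delta=M_aG_b/G_a-M_b$. A miner of power $w$ on $a$ is stable exactly when $\Delta\le w$. Our condition is $\Delta\le m$.

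A step from $a$ to $b$ lowers $\Delta$. A step of a small miner of power $w$ from $b$ to $a$ requires $(M_a+w)G_b/G_a<M_b$, so afterwards $\Delta<w<m$. Thus the condition is preserved.

If $a$ holds a small miner in $s$, then $\Delta\le m_{j+1}$ under $x$. By the choice of $\varepsilon$, we have $\Delta\le m$ under $x'$. Otherwise $M_a=B_a+m$ and $M_b=B_b+S$. In that case, under $x'$, inequality (1) gives
$$\frac{M_aG_b}{G_a}\le\frac{F_b+d_j+\gamma}{r}\le\frac{r'(B_b+m)+rS+\gamma}{r}\le B_b+m+S,$$
and again $\Delta\le m$.

*Hashrate shocks.* Our condition is
$$\ell_c\le\mu+m\quad\text{for every coin $c$ that holds one of }p_j,\dots,p_n. \tag{2}$$
After a step, the new level of the source exceeds the old level of the destination, so $\mu$ does not fall. The only level that rises is that of the destination, and it stays below the old level of the source. Thus steps of small miners preserve (2).

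Replacing $x$ by $x'$ changes each difference of levels by at most $\gamma$. So it suffices to show that, under $x$, each coin in (2) has level at most $\mu+m-\gamma$ in $s$. For a coin that holds a small miner, stability gives $\ell_c\le\mu+m_{j+1}\le\mu+m-\gamma$.

The remaining case is coin $a$ when it holds no small miner, so that $\ell_a\le B_a+m$. Suppose that $\ell_a>\mu+m-\gamma$. Then $\mu<B_a+\gamma$, and since $\gamma\le m$, the minimum is attained at some coin $b\ne a$. Since $B_b\ge B_a+2\gamma$, we must have $x_b>0$. A small miner of power $w$ on a third coin $c$ would have $\ell_c-w\ge B_c>\mu$ and be unstable. So all small miners are on $b$. But then
$$\mu=B_b+S-x_b\ge B_a+\gamma,$$
a contradiction. ∎

*Proof of Theorem 1.* Set $t_n=T$, which meets both conditions for $j=n$. The shock in round $t_{j-1}$ has size at least $d_{j-1}-\gamma>d_j+\gamma$, so $t_{j-1}<t_j$.

We show by induction on $j$ that $p_j$ is on $g.p_j$ at the end of round $t_j$ and never moves again. By the induction hypothesis, $p_1,\dots,p_{j-1}$ are in place before round $t_j$ and stay there. Lemma 1 puts $p_j$ in place at the end of that round. Lemma 2 keeps it there in each later round. ∎

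### 3.2 A schedule that ignores the miners

Define the *rotating schedule* $R(D,\delta)$ as follows. For $i=\lceil D/\delta\rceil,\dots,1$, and for each coin in turn, raise the shock favoring that coin from $0$ to $i\delta$ and lower it back to $0$, in steps of $\delta$.

**Corollary 1.** *For a generic market in either setting, if $D\ge d_1$, $D>0$ and $\delta\le\varepsilon$, then every run of $R(D,\delta)$ ends in $g$. In particular, in either setting, any finite family of generic markets with the same coins and rewards has a common schedule that leads each of them to its greedy equilibrium.*

*Proof.* Apply Theorem 1, with $t_j$ the peak of the shock favoring $g.p_j$ for $i=\lceil d_j/\delta\rceil$. ∎

Equal rewards with $N=0$ always produce ties, but the schedule can break them itself.

**Corollary 2.** *For every $k$ and $W$, there is a schedule of $O(k^3W^2)$ rounds, changing only outside power, with the following property. In every market with $k$ equal rewards, $N=0$, and distinct integer powers of total at most $W$, every run ends in a greedy configuration. Its makespan is at most $(\frac43-\frac1{3k})\,\mathrm{OPT}$.*

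*Proof.* Add constant outside power $(c-1)/k$ to each coin $c$, and regard it as loyal power. The resulting market is generic, we may take $\gamma=\varepsilon=1/(2k)$, and its greedy configuration is also greedy for the original market. Run $R(W,1/(2k))$, and then remove the added power. Nobody moves in this last round, because greedy configurations are equilibria [10]. The makespan bound is Graham's [12]. ∎

### 3.3 Random shocks

Selection does not need a designer. An *episode* picks a coin uniformly at random and, independently, a peak $Z$ from a fixed distribution. It then follows any $\varepsilon$-gradual sequence of shocks that favor this coin, start and end at $0$, and have maximum size $Z$. Different episodes pick their coins and peaks independently.

**Theorem 2.** *Consider a generic market in either setting, with $\gamma,\varepsilon$ as in Section 3.1. Let $q_j=\Pr[Z\ge d_j-\gamma]$, assumed positive, and $q'_j=\Pr[Z>d_j+\gamma]$. The probability that every run of $E\ge1$ episodes ends in $g$ is at least*
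$$1-\sum_{j<n}\Big(\frac{k\,q'_j}{q_j}+\big(1-q_j/k\big)^E\Big).$$
*If $Z$ is exponential with mean $\beta$, the limit of this bound as $E\to\infty$ is at least $1-nk\,e^{-2\gamma/\beta}$, which tends to $1$ as $\beta\to0$.*

*Proof.* Fix $j<n$. Call an episode *good* if it favors $g.p_j$ and $Z\ge d_j-\gamma$, and *bad* if $Z>d_j+\gamma$. An episode may be both. Consider the last episode that is good or bad. It fails to exist with probability at most $(1-q_j/k)^E$. Given that it exists, it is bad with probability at most $q'_j/(q_j/k)$. If it exists and is not bad, its peak can serve as $t_j$ in Theorem 1. A union bound over $j$ gives the first claim. For exponential $Z$ we have $q'_j/q_j=e^{-2\gamma/\beta}$. ∎

For example, take two coins and let $x_1-x_2$ be a mean-reverting random walk on $\varepsilon\mathbb Z$. Steps from $0$ are fair, and elsewhere a step toward $0$ is $\lambda>1$ times as likely as a step away. The excursions from $0$ are episodes with $\Pr[Z\ge i\varepsilon]=(\lambda-1)/(\lambda^i-1)$, so $q'_j/q_j\le1/\lambda$. At sufficiently late returns to $0$, the market is in $g$ with probability at least $1-2n/\lambda$, wherever a manipulator left it.

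## 4 There is no common schedule for three coins

For a single known market, observation is never needed. The following version of the reward design of [18] uses no feedback, and is proved in Appendix A.

**Proposition 1.** *For every market with distinct powers and every equilibrium $f$ under $F$, there is a reward schedule ending with $F$ all of whose runs end in $f$.*

For two coins, Corollary 1 also lets one schedule serve any finite family of generic markets. We now show that this fails for more coins, however long or abrupt the schedule is.

**Theorem 3.** *Let $k\ge3$ and $F_1>\dots>F_k$. There are $2(k-1)$ generic markets with rewards $F$ and $2k+2$ miners each, with the following property. Every reward schedule has, in one of these markets, a run that starts at an equilibrium under $F$ and does not end in the greedy equilibrium.*

The obstacle is that a small miner can go to a third coin, where it no longer protects a larger one. We build markets in which a large miner is easy to push off its greedy coin and hard to bring back. A shock strong enough to bring it back spoils another market.

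**The markets.** Fix $\sigma$ with $1/F_1<\sigma<1/F_2$. Choose $\eta>0$ small, and then $m$, $u$ and $L$, each sufficiently large in terms of the earlier choices. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $F$ and $\sigma$.

For each coin $a\ne1$ we define two markets, $X_a$ and $Y_a$. Each has

- $k$ *giants*, where giant $c$ has power $LF_c-u-m+\nu_c$;
- $k$ *tokens* of power $u$;
- a *whale* of power $m$ and a *minnow* of power $w$.

We call coins other than $1$ and $a$ *third coins*. The parameters are:

| Market | $\nu_1$ | $\nu_a$ | $\nu_c$ for third coins | $w$ | Whale's greedy coin | Trap coin |
|---|---|---|---|---|---|---|
| $X_a$ | $0$ | $-\eta$ | $(1-\sigma F_c)m$ | $2$ | $a$ | $1$ |
| $Y_a$ | $0$ | $\eta$ | $m$ | $1$ | $1$ | $a$ |

We perturb the power of each giant and token by less than $\eta/10$ to make the markets generic.

The greedy rule puts giant $c$ on coin $c$, where its cost is $L+O(u)$, since any other coin would cost it $(1+\Omega(1))L$. It then puts one token on each coin, since a first token has cost $L+O(m)$ and a second would have cost $L+\Omega(u)$. The whale's cost on coin $c$ is then within $\eta/(5F_c)$ of $L+\nu_c/F_c$, which gives the greedy coins in the table.

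A configuration is *regular* if each coin $c$ holds giant $c$ and exactly one token. It is *correct* if it agrees with $g$ on every miner except possibly the minnow. A reward vector $G$ is *calm* if each of the $2(k-1)$ markets has a correct equilibrium under $G$. In particular, $F$ is calm. We prove the next two claims in Appendix B.

**Claim 1.** *Let $G$ be calm. In each market, the giants and tokens are stable in every regular configuration. A regular configuration in which the whale is on its trap coin and the minnow is stable is an equilibrium.*

**Claim 2.** *Let $G$ be calm. In each market, from every incorrect configuration, some learning under $G$ ends in an incorrect equilibrium.*

*Proof of Theorem 3.* Start each market at an incorrect equilibrium under $F$, which exists by Claim 1. Whenever a round is calm and the market is incorrect, use the learning of Claim 2. Otherwise use any learning.

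If all rounds are calm, every market ends incorrect. If not, consider the last round that is not calm. Some market has no correct equilibrium in that round, so it is incorrect at the end of it. All later rounds are calm, so it stays incorrect. ∎

## 5 Reward design: one subsidy for all markets

Although exact selection fails in general, an oblivious designer can always exclude equilibria in which some miner earns far too little.

**Theorem 4.** *For every reward vector $F$ on $k$ coins, there is a vector $G$ with $F\le G\le 2(2k)^{1/4}F$, depending only on $F$, with the following property. For every set of miners, every equilibrium under $G$ has makespan (measured with $F$) at most $64\,\mathrm{OPT}$. Hence every run of the two-round reward schedule $G,F$ ends in an equilibrium under $F$ with makespan at most $64\,\mathrm{OPT}$.*

No genericity is needed here. In the bad equilibria of [6], cost builds up additively through many layers of increasingly rich coins. We offset this by boosting the poorer layers geometrically.

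**The subsidy.** Sort the coins so that $F_1\ge\dots\ge F_k$, and let $A_i=F_1+\dots+F_i$, with $A_0=0$. Set $e_{-1}=0$. For $t=0,1,\dots$, as long as $e_{t-1}<k$, do the following.

1. Let $v_t$ be the least index $i>e_{t-1}$ with $A_i\ge2A_{e_{t-1}}$. If it exists, call class $t$ *full*. Otherwise set $v_t=k$.
2. Let $e_t$ be the largest index $i$ with $F_i\ge F_{v_t}/8$.
3. Let class $t$ be $K_t=\{e_{t-1}+1,\dots,e_t\}$, and set $G_c=2^tF_c$ for $c\in K_t$.

Class $0$ is full, with $v_0=1$, and so is every class except possibly the last. The original rewards in a full class $t$ sum to at least $A_{e_t}/2$.

Coins before $K_t$ have $F_c\ge F_{v_t}$, and coins after it have $F_c<F_{v_t}/8$. So if $c\in K_t$ and $c'\in K_{t-l}$ with $l\ge2$, then
$$G_{c'}\ge 8^{\,l-1}2^{-l}G_c\ge2G_c. \tag{3}$$

Now fix a set of miners, and scale their powers so that $\mathrm{OPT}=1$. This does not change the equilibria. Fix an equilibrium $s$ under $G$, and let $\lambda_c=M_c/G_c$ and $\mu_t=\min_{c\le e_t}\lambda_c$.

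**Lemma 3.** *Every full class $t$ satisfies $2^t\mu_t<8$.*

*Proof.* Suppose not, and let $t$ be the last full class with $2^t\mu_t\ge8$. Each $c\in K_t$ has $M_c\ge8F_c$, so the miners on $K_t$ have total power at least $4A_{e_t}$. The total power of all miners is at most $A_k$, because $\mathrm{OPT}=1$. Hence class $t+1$ exists and is full.

An optimal configuration puts power at most $A_{v_{t+1}-1}<2A_{e_t}$ on the coins before $v_{t+1}$. So some miner that is on $K_t$ in $s$ is placed by the optimum on coin $v_{t+1}$ or later. Its power is therefore $w\le F_{v_{t+1}}$. It is stable in $s$, so for every $c\in K_{t+1}$,
$$\mu_t\le\lambda_c+\frac{w}{G_c}\le\lambda_c+\frac8{2^{t+1}}.$$
This gives $2^{t+1}\lambda_c\ge16-8=8$. Thus $2^{t+1}\mu_{t+1}\ge8$, contradicting the choice of $t$. ∎

*Proof of Theorem 4.* Let $c\in K_t$ hold a miner of power $w$. By stability, $\lambda_c\le\lambda_{c'}+w/G_{c'}$ for every coin $c'$.

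Suppose that $t\le1$. Lemma 3 gives $c'\in K_0$ with $\lambda_{c'}<8$. Since $w\le F_1\le8G_{c'}$, we get $\lambda_c<16$, and so $M_c/F_c=2^t\lambda_c<32$.

Suppose that $t\ge2$. Lemma 3 gives $c'\le e_{t-2}$ with $\lambda_{c'}<32\cdot2^{-t}$. By (3), $w/G_{c'}\le M_c/(2G_c)=\lambda_c/2$. Hence $\lambda_c\le2\lambda_{c'}$, and so $M_c/F_c=2^t\lambda_c<64$.

Learning under $F$ never raises the makespan, so the bound survives the second round.

Finally, a full class $t\ge1$ has total original reward at least $2^{t-1}F_1$, and each of its coins has $F_c<8^{-t}F_1$. So $k\ge16^t/2$, that is, $2^t\le(2k)^{1/4}$. At most one class follows the last full one, which gives $G\le2(2k)^{1/4}F$. ∎

## 6 Discussion

In the two settings of Section 3, the advantage bought by a manipulator lasts only until a suitable sequence of shocks arrives. The wait can be long. Theorem 2 relies on shocks of size about $d_1$, which are exponentially rare when $\beta$ is small. The theorem also assumes that all coins receive additive shocks with the same peak distribution, and other noise may select other equilibria.

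Several questions remain open. Theorem 3 concerns the greedy target and distinct rewards. We do not know whether some other equilibrium can be selected obliviously with three coins, or whether reward changes can replace hashrate shocks when all rewards are equal. We have also not optimized the factor 64 or the size of the subsidy in Theorem 4.

## Appendix A Steering a known market: proof of Proposition 1

We use the stages of [18], with different rewards. Let $W$ be the total power. The first round offers $W/m_n+1$ on coin $f.p_1$ and $1$ elsewhere. Its only equilibrium has every miner on $f.p_1$.

Stage $i=2,\dots,n$ starts with $p_1,\dots,p_{i-1}$ in their final places, contributing load $B_c$ to coin $c$. The other miners, of total power $Q$, are on $a=f.p_{i-1}$. The stage moves them to $b=f.p_i$, and is skipped if $a=b$. It offers
$$G_a=B_a+y,\qquad G_b=B_b+Q-y+m_{i-1},\qquad G_c=\max(B_c,m_n)\ \text{ for } c\ne a,b,$$
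while $y$ decreases from $Q$ to $0$ in equal steps $\delta$.

Call $G_c-M_c$ the *room* of $c$. All rooms are nonnegative at the start. While they are, all costs are at most $1$, so a step needs a destination whose room exceeds the mover's power. Steps therefore keep the rooms nonnegative, and nobody enters a coin other than $a$ or $b$. The rooms of $a$ and $b$ sum to $m_{i-1}$, so $p_1,\dots,p_{i-1}$ do not move.

It remains to check that $a$ has room at least $\delta$ at the end of each round with $y>0$, so that $y$ can be lowered. If none of $p_i,\dots,p_n$ is on $a$, its room is $y\ge\delta$. Suppose instead that one of them is on $a$ and the room is less than $\delta$. That miner has cost above $1-\delta/m_{i-1}$. Since $G_b\le W$, moving to $b$ would give it cost below $1-(m_{i-1}-m_i-\delta)/W$. For small $\delta$ this contradicts stability.

At $y=0$, nonnegative room on $a$ means that $p_i,\dots,p_n$ are all on $b$. After stage $n$ the configuration is $f$, which is stable in the final round with rewards $F$. ∎

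## Appendix B No common schedule: proofs of the claims

**Proof of Claim 1.** Scale $G$ so that $G_1=F_1$, and let $z_c=L(G_c-F_c)$, so $z_1=0$. We call cost minus $L$ the *excess*. A coin with load $LF_c+y$ has excess exactly $(y-z_c)/G_c$.

*Step 1: $G$ is close to $F$.* Fix $a\ne1$. In a correct equilibrium of $Y_a$, the whale is on coin $1$, with excess at least $-\eta/F_1$. Moving to $a$ would give it excess at most $(1+2\eta-z_a)/G_a$. Since $G_a=F_a+z_a/L$, its stability implies
$$z_a\le1+O(\eta). \tag{4}$$
In a correct equilibrium of $X_a$, the whale is on $a$, with excess at least $(-2\eta-z_a)/G_a$. Moving to coin $1$ would give it excess at most $(2+\eta)/F_1$. If $z_a<0$, then $G_a<F_1$, and so $z_a\ge-2-3\eta$.

Thus $|z_c|\le3$ and $G_c=F_c+O(1/L)$ for every coin. Since $L$ is large, the excess of coin $c$ in a regular configuration is
$$\frac{\nu_c-m+P_c-z_c}{F_c}+O(\eta), \tag{5}$$
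where $P_c$ is the power that the whale and the minnow put on $c$. This is $O(m)$. A giant or token that moved would have excess $\Omega(u)$, so all of them are stable.

*Step 2: where the minnow goes.* Consider a regular configuration with the whale on coin $1$ or $a$. By (5), the minnow's options have the following excesses, up to $O(1)$.

| Minnow's option | Excess |
|---|---|
| the whale's coin | $0$ |
| coin $1$, without the whale | $-m/F_1$ |
| coin $a$, without the whale | $-m/F_a$ |
| a third coin, in $X_a$ | $-\sigma m$ |
| a third coin, in $Y_a$ | $0$ |

We have $1/F_a>\sigma>1/F_1$, and $m$ is large. A third coin exists because $k\ge3$. So a stable minnow is

- (i) on a third coin, in $X_a$ with the whale on $a$;
- (ii) on $a$, in $X_a$ with the whale on $1$;
- (iii) on $1$, in $Y_a$ with the whale on $a$.

By (i), in a correct equilibrium of $X_a$ the whale has excess $-z_a/F_a+O(\eta)$, and would have excess $O(\eta)$ on coin $1$. Its stability gives the sharper bound
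$$z_a\ge-O(\eta). \tag{6}$$

*Step 3: the trap is stable.* Let the whale be on its trap coin and the minnow be stable. Any third coin would give the whale excess $\Omega(m)$.

In $X_a$, the minnow is on $a$ by (ii), and the whale has excess $O(\eta)$. By (4), moving to $a$ would give it $(2-z_a)/F_a+O(\eta)\ge1/F_a-O(\eta)$.

In $Y_a$, the minnow is on coin $1$ by (iii), and the whale has excess at most $O(\eta)$ by (6). Moving to coin $1$ would give it $1/F_1+O(\eta)$.

Since $\eta$ is small, the whale is stable in both cases. ∎

**Proof of Claim 2.** Let $s$ be incorrect. There are three cases.

*Case 1: $s$ is regular, but its tokens are not placed as in $g$.* By Claim 1, no giant or token ever moves. So every learning ends incorrect.

*Case 2: the giants and tokens are placed as in $g$.* Then the whale is on its trap coin or on a third coin. On a third coin its excess is $\Omega(m)$ by (5), while the trap coin offers $O(1)$, so we can move it to the trap coin. Next, if the minnow is unstable, move it to its best coin. By Claim 1 the result is an equilibrium, and it is incorrect.

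*Case 3: $s$ is not regular.* Take any learning from $s$. If it ends incorrect, we are done. Otherwise, consider its last step by a giant or token, say from coin $b$ to coin $c$. After this step, all giants and tokens are placed as in $g$. Let $\tau_b$ and $\tau_c$ be the tokens that $g$ puts on $b$ and $c$. We follow the learning until just before this step, and then deviate.

If the mover is a token, it is $\tau_c$, and both tokens are on $b$. Move $\tau_b$ to $c$ instead. This lowers its excess from $\Omega(u)$ to $O(m)$.

If the mover is giant $c$, make the following three steps instead.

1. Move $\tau_b$ to $c$. Its cost falls from $(1+\Omega(1))L$ to $O(u)$.
2. Move giant $c$ to $c$. Its cost falls from $(1+\Omega(1))L$ to $L+O(u)$.
3. Move $\tau_c$ to $b$. Its excess falls from $\Omega(u)$ to $O(m)$.

Either way, better response steps lead to a regular configuration in which $\tau_b$ and $\tau_c$ are exchanged, and Case 1 applies. ∎
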